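# THE LIMITS OF SUFFICIENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who knows a theory predicts, one pair at a time, whether customers like movies. In Pęski's model of this problem, a class of observation sequences is a *sufficient data condition* if each non-trivial theory has a single learning rule whose error rate vanishes along all of them. We ask how wide such a condition can be when outcomes are binary. Let $n\le N$ be the smaller and the larger of the numbers of customers and movies seen. A monotone lower bound on the number of observations is sufficient exactly when, as $n\to\infty$, it outgrows $N\log n+nN^{1-\delta}$ for every $\delta>0$. Among all sufficient data conditions, none is maximal. The main result is that the obstacle persists for a *stable* theory, which rules out the long orderings needed for binary search. For one such theory, every rule can be held to the accuracy of a coin toss in every period, although almost all the data lie in large complete blocks, and an agent who knew the sequence of questions would almost never err.

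## 1. Introduction

A theory is of little use without data to which it applies. Suppose a rental company knows that its customers agree on the ranking of movies and differ only in how demanding they are. If the company never meets the same customer or movie twice, this knowledge does not improve a single prediction. If a large group of customers rates every movie on a long list, nearly all the ratings follow from the others. Somewhere between these two cases, the data become sufficient.

Pęski (n.d.) makes the question precise. He calls a class of observation sequences a sufficient data condition if every informative theory has one learning rule that works along the entire class. The rule may use the theory, but it is not told which sequence it faces. For customers and movies, he proves that it suffices to observe a fixed proportion of all pairs formed by the growing sets of customers and movies seen so far. He notes that sharper entropy bounds might widen this condition, and he asks for the best bounds in specific languages.

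We determine how far the condition can be widened in this language, with binary outcomes. There are three ways to pose the problem.

1. One may consider a single sequence. It belongs to some sufficient data condition if and only if it is *rich*, which means that every positive proportion of its observations eventually contains large complete blocks (Lemma 2).

2. One may look, as Pęski does, only at the numbers of observations, customers and movies. Theorem 1 gives the exact threshold for monotone conditions of this type.

3. One may allow arbitrary conditions. The only candidate for the widest one is the class of all rich sequences. It is not sufficient, and no sufficient data condition is maximal (Corollary 1).

For the theory of a common ranking, the last failure has a familiar cause. The questions may follow a binary search, in which either answer is always possible (Theorem 2). Binary search requires long orderings. Theories that exclude them are called stable, and in the usual model of online learning stability is precisely what makes a bounded number of mistakes possible. It also removes the logarithm from Theorem 1. One might therefore expect that each stable theory can be learned from all rich data.

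Our main result, Theorem 3, shows otherwise. Take the single pattern that forbids an ordering of length 600. For every learning rule, there are a consistent state of the world and a sequence of questions along which the rule is right with probability at most one half in every period. The sequence is rich in a strong sense: apart from a vanishing proportion, its observations split into complete blocks of growing size.

Sections 2 and 3 set up the model, and Section 4 gives examples. Section 5 treats single sequences and counting conditions. Section 6 contains the impossibility results and the main construction. Related work is discussed in Section 7. The longer proofs are in the appendices.

## 2. Language

We work in Pęski's Netflix language. Let $C$ and $M$ be countably infinite sets of customers and movies. The set of *instances* is $X=C\times M$. A *state* is a map $\theta:X\to\{0,1\}$, and $c$ *likes* $m$ if $\theta(c,m)=1$. A $p\times q$ *block* is a product of $p$ customers and $q$ movies.

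A *pattern* is a universally quantified statement about finitely many instances. It may refer to their outcomes and to whether two of them have the same customer or the same movie. In particular, the statement that a given finite matrix never occurs as a submatrix of $\theta$ is a pattern. A *theory* $T$ is a set of patterns. We write $\mathcal M(T)$ for the set of consistent states, assumed non-empty, and $\mathcal M(T;A)$ for the set of their restrictions to $A\subseteq X$.

A theory is *non-trivial* if some state violates it. A violation involves finitely many instances. Hence a non-trivial theory *omits* some $r\times r$ matrix: no consistent state displays that matrix on any $r$ distinct customers and $r$ distinct movies, taken in any order. In this language, the non-trivial theories are exactly those that Pęski calls informative.

A *$k$-ladder* consists of customers $c_1,\dots,c_k$ and movies $m_1,\dots,m_k$ such that
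$$\theta(c_i,m_j)=1\iff i\le j .$$
Let $T_k$ be the one-pattern theory that forbids $k$-ladders. A theory $T$ is *stable* if $\mathcal M(T)\subseteq\mathcal M(T_k)$ for some $k$, and *unstable* otherwise. The notion is symmetric in customers and movies, as one sees by reversing the indices.

## 3. Learning

An *instance process* $\bar x=(x_1,x_2,\dots)$ is a sequence of distinct instances. Let $A_t=\{x_1,\dots,x_t\}$, and let $n_t^C$ and $n_t^M$ be the numbers of customers and movies that occur in $A_t$.

A *learning rule* $\pi$ maps the past instances, their outcomes and the current instance to a possibly random prediction. Let $U_t(\pi,\bar x,\theta)$ be the expected proportion of correct predictions in the first $t$ periods. The rule *learns $T$ along $\bar x$* if
$$\lim_{t\to\infty}\ \inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)=1 .$$

**Definition 1.** A class $\bar X$ of processes is *sufficient for $T$* if some rule learns $T$ along every member of $\bar X$. It is a *sufficient data condition* if it is sufficient for every non-trivial theory.

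Two properties describe processes with plenty of data.

**Definition 2.** A process is *rich* if, for each $s$, the largest subset of $A_t$ that contains no $s\times s$ block has $o(t)$ elements. It is *tiled* if, for each $s$, all but $o(t)$ elements of $A_t$ can be partitioned into blocks with at least $s$ customers and at least $s$ movies.

The blocks of a tiling share no instances, but they may share customers or movies.

A process and a state *defeat* a rule if, in every period, the rule gives probability at most $1/2$ to the true outcome. A defeated deterministic rule is always wrong. No stronger conclusion can hold for all rules, because a fair coin is right with probability $1/2$.

Logarithms have base 2, and $[n]=\{1,\dots,n\}$.

## 4. Examples

**4.1. Sparse likes.** Let $Z_s$ forbid an $s\times s$ block of ones. This theory is stable, because a $2s$-ladder contains such a block. The mistakes of the rule that always predicts 0 contain no $s\times s$ block. This one rule therefore learns $Z_s$ along every rich process.

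**4.2. Clubs.** Under $T_2$, each connected component of the graph of likes is complete bipartite. Predict 1 exactly when the customer and the movie are joined by a path of observed likes. A prediction of 1 is never wrong, and each mistake merges two components of the observed graph. The mistakes form a forest, which has no $2\times2$ block. Again, one rule works along every rich process.

**4.3. Common ranking.** A *threshold state* is given by a function $u:C\cup M\to\mathbb R$, with $\theta(c,m)=1$ if and only if $u(c)\le u(m)$. Threshold states omit the $2\times 2$ identity matrix. The theory that forbids this matrix, which is Pęski's pattern (4.1), is thus non-trivial and unstable.

**Lemma 1.** *Every threshold state is consistent with every unstable theory.*

*Proof.* List finitely many customers and movies in increasing order of $u$, with customers first in case of ties. Send a customer in position $i$ to $c_i$ and a movie in position $j$ to $m_j$. This embeds the submatrix in a ladder. So each finite submatrix of a threshold state occurs in a consistent state, and it cannot violate a pattern of the theory. □

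Threshold states permit *binary search of depth $h$*. Give $2^h-1$ movies, the pivots, the values $2,4,\dots,2^{h+1}-2$. A customer, the searcher, starts with the candidate values $1,3,\dots,2^{h+1}-1$. She is repeatedly asked about the pivot that halves her remaining candidates. Every sequence of $h$ answers agrees with one candidate. Any number of searchers can use the same pivots, and the roles of customers and movies can be exchanged.

## 5. Characterization of sufficient data

The proofs for this section are in Appendix B.

**5.1. One process.** A rule designed for a single process in effect knows all the questions in advance.

**Lemma 2.**

(a) *A process belongs to some sufficient data condition if and only if it is rich.*

(b) *Every tiled process is rich.*

(c) *A countable union of classes that are sufficient for $T$ is sufficient for $T$.*

**5.2. Counting customers and movies.** Let $f(p,q)$ be positive and non-decreasing in each argument, with $f(p,q)\le pq$. Let $\bar X_f$ be the class of processes such that
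$$n_t^C\to\infty,\qquad n_t^M\to\infty,\qquad \sup_t \frac{f(n_t^C,n_t^M)}{t}<\infty .$$
Pęski's condition (4.2) is the case $f(p,q)=pq$. Write $n=\min(p,q)$ and $N=\max(p,q)$. Limits as $n\to\infty$ are uniform over $N\ge n$.

**Theorem 1.** *The class $\bar X_f$ is a sufficient data condition if and only if*
$$\frac{f(p,q)}{N\log n+nN^{1-\delta}}\to\infty\quad\text{as }n\to\infty,\text{ for every }\delta>0. \tag{5.1}$$
*It is sufficient for every stable theory if and only if (5.1) holds with $N$ in place of $N\log n$.*

With equally many customers and movies, $N^2$ observations can be reduced to $N^{2-o(1)}$ and no further. When $n$ is about $\log N$, Pęski's condition asks for order $N\log N$ observations. The exact requirement is to outgrow $N\log\log N$, and for stable theories it is to outgrow $N$.

Sufficiency follows from a bound that holds along every process.

**Lemma 3.** *For each non-trivial $T$, there are $K,\delta>0$ and a rule with the following property. For every process, every consistent state and every period with $(n_t^C,n_t^M)=(p,q)$ and $n\ge2$, the expected number of mistakes so far is at most*
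$$K\,(N\log n+nN^{1-\delta}).$$
*If $T$ is stable, $N\log n$ can be replaced by $N$.*

## 6. No widest sufficient data condition

**6.1. Results.**

**Theorem 2.** *Let $T$ be unstable. Every learning rule is defeated by some tiled process and some state consistent with $T$.*

**Theorem 3.** *Every learning rule is defeated by some tiled process and some state with no 600-ladder.*

In Theorem 3, either of two pieces of information would bring the error rate down to zero. One is the sequence of questions, by Lemma 2. The other is the set of functions $\{\theta(\cdot,m):m\in M\}$, even without being told which movie has which. Stability would then bound the number of mistakes per movie (Appendix A.3). Along a rich process $n^M_t=o(t)$, because a set with one instance per movie has no $2\times 2$ block.

**Corollary 1.** *Every sufficient data condition is properly contained in another one. If $T$ is non-trivial and unstable, or if $T=T_k$ with $k\geq600$, then no class is maximal among those sufficient for $T$.*

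*Proof.* Let $\pi$ learn such a $T$ along $\bar X$. Theorem 2 or 3 gives a tiled process $\bar x$ along which $\pi$ fails, so $\bar x\notin\bar X$. By Lemma 2, $\bar X\cup\{\bar x\}$ is sufficient for every non-trivial theory for which $\bar X$ is sufficient. □

The rest of this section proves the two theorems. The proofs of the lemmas are in Appendix C.

**6.2. Rounds.** A *round* is a procedure that presents a positive, bounded number of distinct instances. It may choose each instance on the basis of the earlier outcomes. A round is *$s$-tiled* if, whatever the outcomes, all but a proportion $1/s$ of its instances can be partitioned into blocks with at least $s$ customers and $s$ movies.

**Lemma 4.** *Suppose an $s$-tiled round is given for each $s$. Copies of these rounds can be played in succession, each on new customers and movies, so that the resulting process is tiled whatever the outcomes.*

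Given a rule, play these rounds and always select an outcome to which the rule gives probability at most $1/2$. This determines a tiled process and a sequence of outcomes. It remains to extend the outcomes to a consistent state.

*Proof of Theorem 2.* Use binary search of depth $s$ with $s^22^s$ searchers. Searchers with the same answers meet the same $s$ pivots, so their instances form a block. At most $s2^s$ searchers lie in groups with fewer than $s$ members. Thus the round is $s$-tiled. Distinct rounds use distinct customers and movies, so all the outcomes agree with one threshold state. Apply Lemma 1. □

In binary search, searchers stay together as long as their answers agree. This produces blocks, but it also produces ladders. For Theorem 3, we instead place each movie in many groups, each committed in advance to one answer. A movie leaves a group for good when it receives the other answer. The next two lemmas schedule the questions and arrange the groups.

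**6.3. Questionnaires.** Consider a finite rooted tree whose internal nodes, called *questions*, each have a 0-child and a 1-child. The root is a question. A *$y$-chain* is a non-empty sequence of questions in which each lies in the subtree rooted at the $y$-child of its predecessor. We call $y$ the color of the chain.

A *questionnaire* is such a tree together with a finite family $\Lambda$ of colored chains, any two of which share at most one question. Let $J_v$ be the set of chains in $\Lambda$ that contain $v$. Then
$$|J_v\cap J_w|\le1\qquad\text{for }v\ne w. \tag{6.1}$$

**Lemma 5.** *For all $s_0,s_1\ge1$ and $\varepsilon>0$, there is a questionnaire with two properties. Each $y$-chain in $\Lambda$ has $s_y$ questions. Each path from the root to a leaf contains disjoint chains from $\Lambda$ that cover all but a proportion $\varepsilon$ of its questions.*

**6.4. Boxes.** Let $D=|\Lambda|$. A *box of side $h$* is a product $\Gamma=\prod_{L\in\Lambda}\Gamma(L)$ of $h$-element sets, called its sides. The *overlap* of two boxes is
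$$\sum_{L\in\Lambda}|\Gamma(L)\cap\Gamma'(L)| .$$
Disjoint boxes can have positive overlap.

**Lemma 6.** *For all $D,h\ge1$ and $\eta>0$, there is $h'>h$ with the following property. For every coloring of a box of side $h'$ by 0 and 1, all but a proportion $\eta$ of its points can be covered by disjoint monochromatic sub-boxes of side $h$, any two of which have overlap at most $D$.*

**6.5. The construction.** Fix $s$ and put $\varepsilon=1/(2s)$. Take the questionnaire of Lemma 5 with $s_0=s_1=s$. Let $H$ be the largest number of questions on a path, and put $\eta=\varepsilon/H^2$. Starting from $h_H=s$, obtain $h_i$ from $h_{i+1}$ by Lemma 6.

The movies of the round are the points $m=(m(L))_{L\in\Lambda}$ of the box $[h_0]^\Lambda$. Attach this box to the root. Whenever a box $\Gamma$ of side $h_i$ is attached to a question $v$ at depth $i$, do the following.

1. Cut $\Gamma$ into *slices* by fixing all coordinates outside $J_v$. Thus a slice $Q$ has $Q(L)=\Gamma(L)$ for $L\in J_v$, and $Q(L)$ is a one-element subset of $\Gamma(L)$ otherwise. Create a new customer $(\Gamma,Q)$ for each slice.

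2. Ask each of these customers about every movie in her slice. The outcomes define a coloring $\chi_\Gamma:\Gamma\to\{0,1\}$.

3. Apply Lemma 6 to $\chi_\Gamma$. The resulting boxes are the *children* of $\Gamma$. Attach those of color $y$ to the $y$-child of $v$.

Nothing more is asked about a movie once it is left uncovered or its box is attached to a leaf.

**Lemma 7.** *This round is $s$-tiled.*

We now fill in the outcomes that were not observed. For a customer $c=(\Gamma,Q)$ created at question $v$, let
$$\Delta(c,m)=\{L\in\Lambda: m(L)\notin Q(L)\},$$
and define
$$\theta(c,m)=\begin{cases}\chi_\Gamma(m)&\text{if }\Delta(c,m)=\varnothing,\\ 1&\text{if }\Delta(c,m)=\{L\}\text{ for a 1-chain }L\in J_v,\\ 0&\text{otherwise.}\end{cases}\tag{6.2}$$
The first case reproduces all the observed outcomes.

**Lemma 8.** *For every $s$ and all outcomes, the matrix (6.2) has no ladder longer than 578.*

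*Proof of Theorem 3.* Combine the rounds by Lemmas 4 and 7, and select the outcomes against the rule as in Section 6.2. Define $\theta$ by (6.2) when the customer and the movie belong to the same round, and by 0 otherwise. The likes in a ladder form a connected graph, so each ladder lies within one round. By Lemma 8, $\theta$ is consistent with $T_{600}$. □

We have not optimized the constant. By Section 4.2, it cannot be lowered to 2. We do not know which stable theories can be learned by one rule along all rich processes.

## 7. Review of literature

The model, the Netflix language and the notion of a sufficient data condition are due to Pęski (n.d.). The positive half of Lemma 2(a) is his entropy argument applied to the sets $A_t$. His conditions are sufficient, and he leaves open how much they can be relaxed. Theorem 1 and Corollary 1 answer that question for this language.

Power savings for matrices and graphs with an omitted configuration come from Alon, Fischer and Newman (2007), to whom Pęski points, and from Alon, Balogh, Bollobás and Morris (2011). The count in Lemma 3 is the rectangular version of the latter's argument. We combine it with the weighted majority method of Littlestone and Warmuth (1994).

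Binary search is the classical obstacle to online learning (Littlestone (1988)), and Theorem 2 is an application of it. The equivalence between long orderings and deep search trees is due to Shelah (1978) and Hodges (1981). Chase and Freitag (2019) explain its meaning for learning. These results concern a known class of functions. Our agent knows only that the rows and columns of the state form stable classes, and Theorem 3 shows that this difference matters.

Ben-David, Kushilevitz and Mansour (1997) introduced online learning with the questions known in advance. Chase, Hanneke, Moran and Shafer (2025) prove that this knowledge reduces a finite optimal mistake bound at most quadratically, and that this is tight. Their comparison takes the worst sequence in each model. Ours concerns a restricted class of sequences and theories whose total mistake bounds are infinite. Raman and Tewari (2024) give positive results when future questions are themselves predictable.

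Hanneke (2021) asks whether one rule can succeed along every process along which some rule succeeds. Hanneke and Wang (2024) give general criteria for concept classes. For classes that shatter an infinite set, as $\mathcal M(T_{600})$ does, their criterion asks for a suitable countable family of experts, which leaves the case of a particular class to be decided.

Online prediction of matrices goes back to Goldman, Rivest and Schapire (1993). Hazan, Kale and Shalev-Shwartz (2012) and Herbster, Pasteris and Tse (2020) obtain bounds in terms of the size and the complexity of the matrix. Coregliano and Malliaris (2025) study the completion of randomly erased grids. We know of no earlier lower bound for stable matrices along tiled or rich sequences.

Finally, Theorem 3 resembles an online Ramsey game in which the builder must stay within a prescribed class of graphs (Grytczuk, Hałuszczak and Kierstead (2004)). Here the restriction falls on the coloring, and the target blocks must cover nearly everything that is built. The induction in Lemma 5 is modeled on that of Erdős and Szekeres (1935). Lemma 6 rests on the counting form of the box theorem of Kővári, Sós and Turán (1954) and Erdős (1964).

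## References

Alon, N., J. Balogh, B. Bollobás, and R. Morris (2011): "The Structure of Almost All Graphs in a Hereditary Property," *Journal of Combinatorial Theory Ser. B*, 101, 85–110.

Alon, N., E. Fischer, and I. Newman (2007): "Efficient Testing of Bipartite Graphs for Forbidden Induced Subgraphs," *SIAM Journal on Computing*, 37, 959–976.

Ben-David, S., E. Kushilevitz, and Y. Mansour (1997): "Online Learning versus Offline Learning," *Machine Learning*, 29, 45–63.

Chase, H., and J. Freitag (2019): "Model Theory and Machine Learning," *Bulletin of Symbolic Logic*, 25, 319–332.

Chase, Z., S. Hanneke, S. Moran, and J. Shafer (2025): "Optimal Mistake Bounds for Transductive Online Learning," arXiv:2512.12567.

Coregliano, L. N., and M. Malliaris (2025): "Sample Completion, Structured Correlation, and Netflix Problems," arXiv:2509.20404.

Erdős, P. (1964): "On Extremal Problems of Graphs and Generalized Graphs," *Israel Journal of Mathematics*, 2, 183–190.

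Erdős, P., and G. Szekeres (1935): "A Combinatorial Problem in Geometry," *Compositio Mathematica*, 2, 463–470.

Goldman, S., R. Rivest, and R. Schapire (1993): "Learning Binary Relations and Total Orders," *SIAM Journal on Computing*, 22, 1006–1034.

Grytczuk, J., M. Hałuszczak, and H. Kierstead (2004): "On-line Ramsey Theory," *Electronic Journal of Combinatorics*, 11.

Hanneke, S. (2021): "Learning Whenever Learning is Possible: Universal Learning under General Stochastic Processes," *Journal of Machine Learning Research*, 22.

Hanneke, S., and H. Wang (2024): "A Theory of Optimistically Universal Online Learnability for General Concept Classes," *Advances in Neural Information Processing Systems*, 37.

Hazan, E., S. Kale, and S. Shalev-Shwartz (2012): "Near-Optimal Algorithms for Online Matrix Prediction," arXiv:1204.0136.

Herbster, M., S. Pasteris, and L. Tse (2020): "Online Matrix Completion with Side Information," arXiv:1906.07255.

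Hodges, W. (1981): "Encoding Orders and Trees in Binary Relations," *Mathematika*, 28, 67–71.

Kővári, T., V. Sós, and P. Turán (1954): "On a Problem of K. Zarankiewicz," *Colloquium Mathematicum*, 3, 50–57.

Littlestone, N. (1988): "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, 2, 285–318.

Littlestone, N., and M. Warmuth (1994): "The Weighted Majority Algorithm," *Information and Computation*, 108, 212–261.

Pęski, M. (n.d.): "Learning through Theories," working paper, University of Texas at Austin.

Raman, V., and A. Tewari (2024): "Online Classification with Predictions," arXiv:2405.14066.

Sauer, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory Ser. A*, 13, 145–147.

Shelah, S. (1972): "A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, 41, 247–261.

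——— (1978): *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland.

## Appendix A. Standard tools

**A.1. Combining rules.**

**Lemma 9.** *Let $\pi_i$ be countably many rules with weights $w_i>0$, where $\sum_i w_i\le1$. There is a rule whose expected number of mistakes $E(t)$ in the first $t$ periods satisfies*
$$E(t)\le 2E_i(t)+2\log(1/w_i)$$
*for every $i$, $t$, process and state. Here $E_i(t)$ is the corresponding number for $\pi_i$.*

*Proof.* In period $t$, follow $\pi_i$ with probability proportional to $w_i2^{-E_i(t-1)}$. Let $e_t$ be the resulting probability of a mistake, and let $W_t=\sum_iw_i2^{-E_i(t)}$. Since $2^{-z}\le1-z/2$ on $[0,1]$,
$$W_t\le W_{t-1}(1-e_t/2)\le W_{t-1}2^{-e_t/2}.$$
Hence $w_i2^{-E_i(t)}\le W_t\le 2^{-E(t)/2}$. □

**A.2. Counting boxes.**

**Lemma 10.** *Let $U$ have density $\alpha$ in a product of $D$ finite sets. Draw $h$ elements from each factor, uniformly and independently. With probability at least $\alpha^{h^D}$, all $h^D$ combinations lie in $U$.*

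*Proof.* The case $D=1$ is immediate. For $z$ in the last factor, let $U_z$ be the section of $U$ at $z$, and let $\alpha_z$ be its density. Let $B$ be the random product in the first $D-1$ factors. By induction and Jensen's inequality, the probability is
$$\mathbb E_B\big[\mathbb P_z(B\subseteq U_z)^h\big]\ge\big(\mathbb E_z\,\mathbb P_B(B\subseteq U_z)\big)^h\ge\big(\mathbb E_z\,\alpha_z^{h^{D-1}}\big)^h\ge\alpha^{h^D}.\qquad\square$$

**A.3. Two cited results.** Let $\mathcal H$ be a set of binary functions on a set $A$. It *shatters* a subset of $A$ if it realizes every configuration on that subset.

*Sauer (1972), Shelah (1972).* If $A$ is finite and $\mathcal H$ shatters no set with more than $d$ elements, then $|\mathcal H|\le\sum_{i\le d}\binom{|A|}{i}\le(|A|+1)^d$.

*Shelah (1978), Hodges (1981), Littlestone (1988).* For each $k$, there is $\ell(k)$ with the following property. Suppose there are no $a_1,\dots,a_k\in A$ and $g_1,\dots,g_k\in\mathcal H$ with $g_j(a_i)=1\iff i\le j$. Then a deterministic algorithm that knows $\mathcal H$ predicts the values of any member of $\mathcal H$, presented in any order, with at most $\ell(k)$ mistakes.

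## Appendix B. Proofs of Section 5

**B.1. Proof of Lemma 2.** (a) Let $\bar x$ be rich, and let $T$ omit an $r\times r$ matrix. A subset of $A_t$ shattered by $\mathcal M(T;A_t)$ contains no $r\times r$ block, so it has $o(t)$ elements. The Sauer–Shelah bound gives $\log|\mathcal M(T;A_t)|=o(t)$.

For each $t$ and each $\tau\in\mathcal M(T;A_t)$, take the rule that predicts $\tau$ on $A_t$ and 0 elsewhere. Give it weight $1/(t(t+1)|\mathcal M(T;A_t)|)$. Lemma 9 yields a rule with $o(t)$ mistakes, uniformly over consistent states. So $\{\bar x\}$ is a sufficient data condition.

Conversely, suppose that $\bar x$ is not rich. There are $s$ and $\varepsilon>0$ such that, for infinitely many $t$, some $B\subseteq A_t$ with $|B|\ge\varepsilon t$ contains no $s\times s$ block. Put independent fair outcomes on $B$ and zeros elsewhere. Every such state is consistent with $Z_s$, and any rule makes at least $\varepsilon t/2$ mistakes on average by period $t$. Thus no rule learns $Z_s$ along $\bar x$.

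(b) Let $B\subseteq A_t$ contain no $s\times s$ block. Suppose that it has density $\alpha$ in a block with at least $S$ customers and $S$ movies. Apply Lemma 10 with $D=2$ and $h=s$. The random product can lie in $B$ only if some draw is repeated, so $\alpha^{s^2}\le s^2/S$. For a tiled process, this gives $|B|\le(s^2/S)^{1/s^2}t+o(t)$. Since $S$ is arbitrary, the process is rich.

(c) Apply Lemma 9 to the rules for the separate classes, with weights $2^{-i}$. □

**B.2. Proof of Lemma 3.** Let $T$ omit an $r\times r$ matrix, and put $d=2r$. Let $\mathcal M_{p,q}$ be the set of $p\times q$ matrices that occur in consistent states. Regard each such matrix as $N$ vectors of length $n$.

These vectors cannot shatter $d$ coordinates. Otherwise, we could choose $r$ vectors that display the omitted matrix on $r$ of the coordinates and are pairwise distinct on the other $r$. Hence the vectors have at most $(a+1)^d$ restrictions to any $a$ coordinates.

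For $1\le a\le n$, split the coordinates into at most $2n/a$ groups of size at most $a$. The matrix is determined by a list of the restrictions to each group, together with the position of each vector's restriction in that list. Therefore
$$\log|\mathcal M_{p,q}|\le 2n(a+1)^d+\frac{2n}{a}\,Nd\log(a+1).$$
Take $a=\min(n,\lceil N^{1/(2d)}\rceil)$ and $\delta=1/(3d)$. The first term is $O(nN^{1/2})$. The second is $O(N\log n)$ if $a=n$, and $O(nN^{1-\delta})$ if $a<n$.

Number customers and movies in order of first appearance. Each matrix in $\mathcal M_{p,q}$ defines a rule that predicts the corresponding entry, or 0 outside its range. Give this rule weight
$$\frac1{p(p+1)q(q+1)|\mathcal M_{p,q}|}.$$
In a period with counts $(p,q)$, one of these rules has made no mistakes so far. Lemma 9 proves the first assertion.

Now let $T$ imply $T_k$. For pairs $(p,q)$ with $a<n$, the bound is already $O(nN^{1-\delta})$. For pairs with $a=n$, we replace the rules above. For each possible set $\mathcal H$ of distinct vectors, take the rule that runs the algorithm of A.3 separately on each of the $N$ vectors. Divide the weight $1/(p(p+1)q(q+1))$ equally among these rules. The logarithm of their number is at most $n(n+1)^d=O(nN^{1/2})$, and the rule with the correct $\mathcal H$ makes at most $\ell(k)N$ mistakes. Apply Lemma 9 again. □

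**B.3. Proof of Theorem 1.** Sufficiency in both assertions follows from Lemma 3.

For necessity, suppose that the relevant limit fails for some $\delta$. We may decrease $\delta$, so assume $\delta<1$. After passing to a subsequence, there are a constant $K$ and pairs $(p_j,q_j)$ with $n_j\to\infty$ and $f(p_j,q_j)\le Kg_j$, where one of the following holds for all $j$:
$$\text{(i) } g_j=N_j\log n_j,\qquad \text{(ii) } g_j=n_jN_j^{1-\delta},\qquad \text{(iii) } g_j=N_j .$$
The first assertion leads to (i) or (ii), and the second to (ii) or (iii).

In each case, $g_j\to\infty$ and $g_j=o(p_jq_j)$. Put $p_0=q_0=1$ and thin the sequence so that
$$p_{j-1}\le p_j/2,\qquad q_{j-1}\le q_j/2,\qquad p_{j-1}q_{j-1}\le g_j\le\lfloor p_j/2\rfloor\lfloor q_j/2\rfloor .$$

After discarding finitely many $j$, we can find a round on $\lfloor p_j/2\rfloor$ customers and $\lfloor q_j/2\rfloor$ movies with at least $\gamma g_j$ instances, where $\gamma>0$ is constant.

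- In case (i), use binary search of depth $\lfloor\log\lfloor n_j/2\rfloor\rfloor$, with the pivots on the smaller side and $\lfloor N_j/2\rfloor$ searchers.
- In case (ii), fix $s>2/\delta$ and keep each pair independently with probability $N_j^{-\delta}$. The expected number of $s\times s$ blocks is at most $N_j^{2s-\delta s^2}\to0$. With probability tending to one, the number of kept pairs is at least half its mean. Present a set of this size with no $s\times s$ block.
- In case (iii), present a single row or column of length $\lfloor N_j/2\rfloor$, and put $s=2$.

Fix a learning rule. Identify $C$ and $M$ with the positive integers, and present $(1,1)$ first. Stage $j$ begins when exactly $[p_{j-1}]\times[q_{j-1}]$ has been presented. It has three steps.

1. Add complete rows or columns one at a time, staying within $[\lfloor p_j/2\rfloor]\times[\lfloor q_j/2\rfloor]$, until the block has at least $g_j$ instances. It then has at most $2g_j$.

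2. Play the round on the last $\lfloor p_j/2\rfloor$ customers of $[p_j]$ and the last $\lfloor q_j/2\rfloor$ movies of $[q_j]$, all of which are new. Select outcomes to which the rule gives probability at most $1/2$.

3. Present the rest of $[p_j]\times[q_j]$.

In step 1, $f(n_t^C,n_t^M)\le n_t^Cn_t^M\le2t$. In steps 2 and 3, $f(n_t^C,n_t^M)\le Kg_j\le Kt$. So the process belongs to $\bar X_f$. At the end of each step 2, the expected proportion of mistakes is at least $\gamma/(4+2\gamma)$.

It remains to specify the outcomes in steps 1 and 3. In case (i), each binary search assigns values to its participants before they occur in any other instance. Give all other customers and movies the value 0, and use the threshold state. It is consistent with the non-trivial theory of Section 4.3.

In cases (ii) and (iii), let all outcomes outside the rounds be 0. The rounds use disjoint sets of customers and of movies, so the state is consistent with the stable theory $Z_s$. In each case, the theory does not depend on the rule. □

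## Appendix C. Proofs of Section 6

**C.1. Proof of Lemma 4.** Let $\ell_s$ bound the length of the $s$-th round. For $s=1,2,\dots$, play $s\ell_{s+1}$ copies of that round. While copies of round $s\ge2$ are being played, $t\ge(s-1)\ell_s$. The unfinished copy therefore contains $o(t)$ instances.

For any fixed $S$, the rounds with index below $S$ contain a bounded number of instances. In every other finished round, all but a proportion $1/S$ of the instances are partitioned into blocks with at least $S$ customers and $S$ movies. Since $S$ is arbitrary, the process is tiled. □

**C.2. Proof of Lemma 5.** We use induction on $s_0+s_1$, for all $\varepsilon$ at once. If $s_y=1$ for some $y$, take a single question and make it a $y$-chain.

Otherwise, let $G_0$ and $G_1$ be questionnaires for $(s_0-1,s_1,\varepsilon/2)$ and $(s_0,s_1-1,\varepsilon/2)$. Fix a covering family of chains for each of their paths. Let $K\geq1$ bound the number of chains in each.

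We describe the new tree as a procedure that branches on every answer. The procedure keeps two pools $P_0$ and $P_1$ of earlier questions, both initially empty, and repeats the following step.

- If both pools have fewer than $K$ members, ask one new question. Put it in $P_y$, where $y$ is its answer.
- Otherwise, choose $y$ with $|P_y|=K$ and continue with a new copy of $G_y$. Assign distinct members of $P_y$ to the $y$-chains of the copy, and put each at the front of its chain. Add these extended chains, and the unchanged chains of color $1-y$, to $\Lambda$. On reaching a leaf of the copy, *select* the chains that come from the covering family of that path. Remove from $P_y$ the questions assigned to selected chains.

Stop at the end of the first step by which at least $4K/\varepsilon$ questions have been asked. Each step asks a positive, bounded number of questions, so the tree is finite.

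A member of $P_y$ was answered $y$, so the extended chains are $y$-chains. All chains have the required lengths. Two chains from the same copy share at most one question of the copy and no pool question. Two chains from different copies can share only a pool question, and each chain contains at most one. Thus we have a questionnaire.

On a given path, the selected chains are disjoint, because a pool question is removed as soon as it is used in a selected chain. They cover all questions except at most $2K$ left in the pools and a proportion at most $\varepsilon/2$ of those in the copies. The path has at least $4K/\varepsilon$ questions, so the uncovered proportion is at most $\varepsilon$. □

**C.3. Proof of Lemma 6.** Take a maximal family of disjoint monochromatic boxes of side $h$ with pairwise overlap at most $D$. Suppose that it leaves more than a proportion $\eta$ uncovered. Then the uncovered points of some color form a set $U$ of density at least $\eta/2$.

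Draw $h$ values in each coordinate, as in Lemma 10. Their product lies in $U$ with probability at least $(\eta/2)^{h^D}$. A value is repeated in some coordinate with probability at most $Dh^2/h'$.

For a fixed box of the family, the probability that at least $D+1$ of the $Dh$ draws fall in its corresponding sides is at most $2^{Dh}(h/h')^{D+1}$. The family has at most $(h')^D$ boxes. So the probability that this happens for some box is at most $2^{Dh}h^{D+1}/h'$.

If $h'$ is large in terms of $D$, $h$ and $\eta$, some draw gives a box of side $h$ inside $U$ whose overlap with every member of the family is at most $D$. This contradicts maximality. □

**C.4. Proof of Lemma 7.** Fix a covering family of chains for each path of the questionnaire. Consider a box $\Gamma$ attached to a leaf, and a chain $L$ in the covering family of the path to that leaf. Partition $\Gamma$ into segments along which only coordinate $L$ varies. Each segment has at least $s$ movies.

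For each of the $s$ questions $v\in L$, one ancestor of $\Gamma$ is attached to $v$. Since $L\in J_v$, a segment lies in a single slice of that ancestor. The segment and the $s$ customers of these slices form a block of presented instances.

These blocks are disjoint. Indeed, the movie of an instance determines $\Gamma$, the question of its customer then determines $L$, and the movie and $L$ determine the segment.

If a movie reaches a leaf, its instances correspond one-to-one to the questions on its path. At most a proportion $\varepsilon$ of them lie outside the blocks. At most $H\eta h_0^D$ movies fail to reach a leaf, and each occurs in at most $H$ instances. The round has at least $h_0^D$ instances. The uncovered proportion is therefore at most $\varepsilon+H^2\eta=1/s$. □

**C.5. Proof of Lemma 8.** A *line in direction $L$* is the set of movies obtained by fixing all coordinates except $L$. We show that a line contains few movies of a ladder, and that few lines contain nearly all of them. We use three properties of the construction.

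**(P1)** If neither of two distinct boxes descends from the other, then they are disjoint and have overlap at most $D$. This holds because they lie in distinct children of a common ancestor.

**(P2)** If a customer created at $v$ likes $m$, then $|\Delta(c,m)|\le1$ and $\Delta(c,m)\subseteq J_v$. This is read off (6.2). In particular, two distinct customers who like the same movie have distinct boxes.

**(P3)** Suppose two distinct boxes contain $m$ and are attached to questions of the same $y$-chain. Then one of them gives $m$ the color $y$. Indeed, one descends from the other by (P1), and by the definition of a chain it lies in a child of color $y$.

**Lemma 11.** *At most six movies of a ladder lie on one line.*

*Proof.* Otherwise, by keeping the corresponding customers, we obtain a 7-ladder whose movies lie on a line $\lambda$. Let $L$ be the direction of $\lambda$ and $y$ the color of $L$. Write $c_i=(\Gamma_i,Q_i)$, and let $J_i$ be the set of chains through the question of $c_i$.

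Each of $c_2,c_3,c_4$ dislikes $m_1$ and likes $m_4,\dots,m_7$. These four movies differ in coordinate $L$, so $L\in J_i$ by (P2). The set
$$\Delta_i=\Delta(c_i,m)\setminus\{L\}$$
is the same for all $m\in\lambda$. By (P2), it is empty or consists of one member of $J_i$. Two indices $i,j\in\{2,3,4\}$ fall under the same alternative.

*Case 1: $\Delta_i=\Delta_j=\varnothing$.* By (6.2), each of the two customers gives the outcome $y$ to every movie of $\lambda$ outside her slice. Both give the outcome $1-y$ to the same movie $m$, namely $m_1$ if $y=1$ and $m_7$ if $y=0$. So $m\in Q_i\cap Q_j$, and both boxes give $m$ the color $1-y$. The boxes are distinct by (P2). This contradicts (P3).

*Case 2: $\Delta_i=\{L_i\}$ and $\Delta_j=\{L_j\}$.* By (P2), the movies $m_4,\dots,m_7$ lie in the sides of both boxes in all coordinates except possibly $L_i$ and $L_j$. The sides thus share four values in coordinate $L$, and at least one value in each of at least $D-3$ other coordinates. The overlap exceeds $D$.

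By (P1) and (P2), one box is a proper descendant of the other, say $\Gamma_j\subset\Gamma_i$. Their questions differ, so $J_i\cap J_j=\{L\}$ by (6.1). Hence $L_i\ne L_j$, and
$$m_7(L_i)\in Q_j(L_i)\subseteq\Gamma_j(L_i)\subseteq\Gamma_i(L_i)=Q_i(L_i).$$
This contradicts $L_i\in\Delta_i$. □

**Lemma 12.** *Let $\Gamma_1,\Gamma_2,\Gamma_3$ be pairwise disjoint boxes with pairwise overlap at most $D$. Let $W$ be the set of points that, for each of the three boxes, lie outside its sides in at most one coordinate. Then $W$ is covered by 96 lines.*

*Proof.* Assume that $W\neq\varnothing$. Then any two of the boxes have intersecting sides in at least $D-2$ coordinates. By the bound on the overlap, their sides share at most three values in any one coordinate.

For each pair of boxes, fix a coordinate $e_{ij}=e_{ji}$ in which their sides are disjoint. Let $m\in W$. In coordinate $e=e_{12}$, it lies outside $\Gamma_i$ for some $i\in\{1,2\}$. The other two indices can be named $j$ and $l$ so that $m$ lies outside $\Gamma_j$ in coordinate $e'=e_{jl}$. There are four possibilities for $(i,j,l)$, and each determines $e$ and $e'$. Fix one that occurs.

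Outside $\{e,e'\}$, the point $m$ lies in the sides of both $\Gamma_i$ and $\Gamma_j$. The sizes of these intersections are positive integers, at least $D-2$ in number, with sum at most $D$. Their product is at most 4. So there are at most four possibilities for $m$ outside $\{e,e'\}$. If $e=e'$, four lines suffice.

If $e\ne e'$, then $m(e)\in\Gamma_j(e)$ and $m(e')\in\Gamma_i(e')$. At least one of these two values also lies in the corresponding side of $\Gamma_l$. Hence
$$m(e)\in\Gamma_j(e)\cap\Gamma_l(e)\qquad\text{or}\qquad m(e')\in\Gamma_i(e')\cap\Gamma_l(e').$$
Each of these sets has at most three elements. Once one of the two coordinates is fixed, only the other is free. Thus $4\cdot(3+3)=24$ lines suffice for each of the four possibilities. □

Finally, take a $k$-ladder with $k\geq3$. Its first three customers all like $m_3,\dots,m_k$.

Suppose that two of these customers were created at different questions $v$ and $w$. By (P2), the movies $m_3,\dots,m_k$ agree outside $J_v\cap J_w$. By (6.1), they lie on one line.

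Suppose instead that all three were created at the same question. Their boxes are distinct by (P2) and have the same depth, so (P1) applies to each pair. By (P2) and Lemma 12, the movies $m_3,\dots,m_k$ lie on at most 96 lines.

In either case, Lemma 11 gives $k-2\le6\cdot96$, that is, $k\le578$. □
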